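# Every polytope is an identified set: destructive measurements with three subpopulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

When two techniques can never be applied to the same specimen, what can the remaining uncertainty about their relationship look like? Under Loper's Markov assumption, with finitely many outcomes, it is a polytope of stochastic matrices. We show that with three subpopulations and enough outcomes it can be any polytope, up to affine isomorphism. With two subpopulations this is false. We deduce that it is NP-hard to tell whether the diameter of the polytope, on a scale from 0 to 1, is nearly 0 or nearly 1, even under the hypotheses of Loper's consistency theorem. Assuming P ≠ NP, for each fixed number of subpopulations from three on, we determine within a factor of ten how accurately this diameter can be computed in polynomial time.

&nbsp;

Some measurements use up the specimen. A cell sequenced by one protocol cannot be sequenced by another, so there are no paired outcomes from which to learn how the protocols correspond. Loper [1] proposed a way around this, later developed as the Markov link method [2]. One applies both techniques to samples from several subpopulations. One then assumes that the *link*, the conditional distribution of the second outcome given the first, is the same in all of them.

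Even unlimited data may only confine the link to a polytope. In [1], uniform samples and extremal vertices suggest that this polytope is small for a 116 × 14 link between two cell classifications.

The equations of the polytope are highly structured. With one subpopulation they describe an ordinary transportation polytope. So when subpopulations are few, one might hope to go further:

- The possible shapes might form a restricted family that we could describe.
- Bounding an entry of the link might be a special kind of linear program, such as a network flow.
- The heuristic probes might be replaced by an efficient test that always tells small polytopes from large ones.

We show that, if the numbers of outcomes may grow, all three hopes fail at three subpopulations (the last assuming P ≠ NP). Every polytope occurs, with its shape almost undistorted. A $d$-dimensional polytope with $n$ facets needs only $O(dn)$ outcomes, and for $d\ge2$ and $n\ge 2d+2$ this order is optimal in the worst case. With two subpopulations, a $d$-dimensional identified set has at most $6d$ facets.

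The closest earlier result is the theorem of De Loera and Onn [3] that every rational polytope is a polytope of $r\times c\times3$ tables with all three two-way margins fixed. Their theorem preserves integer points, which ours does not. It does not cover our setting, where one of those margins would be the unavailable table of paired outcomes.

Our polytopes are also sets of simultaneous transports, which Wang and Zhang [4] relate to martingale couplings. We borrow from that subject the use of a convex function to confine mass to cells (see [5, 6], and [7] for power diagrams).

For general polytopes, norm maximization is NP-hard [8], even to approximate within a constant factor [9]. The caution about diameters in [1] cites a lower bound for convex bodies given by an oracle [10]. None of these results addresses links with few subpopulations. Our obstacles also differ from the sampling obstacles studied in [11], since they persist when all observable distributions are known exactly.

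## 1 Mathematical formulation

We use the model of [1]:

- There are $L$ subpopulations $\ell$, $R$ outcomes $x$ of the first technique, and $C$ outcomes $y$ of the second.
- A *problem* is a pair of stochastic matrices $p^*(x|\ell)$ and $q^*(y|x)$, of sizes $L\times R$ and $R\times C$.
- The observable distributions are $p^*$ and $h^*=p^*q^*$.

The identified set, or *link polytope*, is

$$\Theta^*\triangleq\Big\{q\ge0:\ \sum_y q(y|x)=1\ \ \forall x,\quad p^*q=h^*\Big\}.$$

We call a problem *regular* if $q^*$ is strictly positive and the rows of $p^*$ are linearly independent. These are the assumptions on $p^*,q^*$ in the consistency theorem of [1].

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $|\cdot|_1$, $|\cdot|_\infty$ for the entrywise sum and maximum norms. To compare problems of different sizes, we measure the polytope by the average total variation distance between rows:

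$$\operatorname{diam}\Theta^*\triangleq\max_{q,q'\in\Theta^*}\frac1{2R}\,|q-q'|_1\in[0,1].$$

This is 0 when the link is identified. It is 1 when two links fit the data and have disjoint supports in every row.

## 2 Construction

With three subpopulations, each column of $p^*$ can be viewed as a mass at a point of the plane. A link divides these masses among the outcomes $y$. The data prescribe the total mass and the center of mass that each $y$ receives.

We place the points on a distorted grid, and give each cell of the grid its own outcome $y$. A convexity argument forces each cell to draw mass only from its corners. A four-cornered cell then has one degree of freedom, and adjacent cells are coupled through their shared corners.

The effect is that each vertical line of the grid carries a number unchanged from bottom to top. Each horizontal layer computes a running sum of these numbers, weighted by the layer's thickness, and forces the total to be zero. By choosing the thicknesses we can impose the equations we want. Nonnegativity of the masses supplies the inequalities.

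**Theorem 1.** *Let $d\ge1$ and $\epsilon>0$, and let $P=\{z\in[0,1]^d: a_r\cdot z\le b_r,\ r=1,\dots,n\}$ be nonempty. There is a problem with $L=3$ and $C\le R=8d(7d+n+5)$, together with an affine bijection $F:P\to\Theta^*$, such that:*

- *$p^*$ is strictly positive and has linearly independent rows;*
- *each coordinate $z_k$ is an entry of $F(z)$, in a fixed position;*
- *$\sigma|z-z'|\le|F(z)-F(z')|\le(\sigma+\epsilon)|z-z'|$ on $P$, where $\sigma=\sqrt{112}/3$.*

*For rational $a_r,b_r,\epsilon$, the problem can be constructed in polynomial time.*

*Proof.* See Appendix A. □

In particular, finding the sharp upper bound on one entry of a link is as general as maximizing a linear function over a polytope: rescale, and make the objective an extra coordinate.

The link $q^*$ in Theorem 1 has zeros, and in general it must. A regular problem with $L=3$ has dimension $(R-3)(C-1)$ and at most $RC$ facets, so its number of facets is at most eight times its dimension. However, zeros are not needed for approximation.

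**Corollary.** *(a) For every nonempty compact convex $K\subseteq[0,1]^d$ and $\epsilon>0$, some regular problem with $L=3$ has $\Theta^*$ within Hausdorff distance $\epsilon$ of a congruent copy of $\sigma K$.*

*(b) Every nonempty polytope is affinely isomorphic to the set of martingale couplings of two finitely supported distributions on the plane.*

Here a martingale coupling is a law of $(Z_1,Z_2)$ with the given marginals and $\mathbb E[Z_2|Z_1]=Z_1$. The corollary is also proved in Appendix A.

Neither the number of subpopulations nor the size in Theorem 1 leaves much room for improvement.

**Theorem 2.** *(a) If $L\le2$ and $\Theta^*$ has dimension $d$, then at most $6d$ entries of $q$ vary over $\Theta^*$. Hence $\Theta^*$ has at most $6d$ facets.*

*(b) For $d\ge2$ and $n\ge d+1$, there is a real $d$-dimensional polytope with $n$ facets such that every link polytope affinely isomorphic to it has $L(R+C)\ge d(n-d-1)$.*

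*Proof.* See Appendix B. □

For example, a 13-sided polygon is a link polytope for three subpopulations and never for two. For $L=3$ and $n\ge2d+2$, part (b) requires $R+C\ge dn/6$, while Theorem 1 uses $O(dn)$.

## 3 Computational results

We now ask how well $\operatorname{diam}\Theta^*$ can be computed from rational tables $p^*,h^*$. The answer is governed by $LC/R$, the number of observed probabilities in $h^*$ per row of the link.

**Theorem 3.** *(a) For every problem, one linear program of polynomial size gives a number $\bar D\in[0,1]$ with*
$$\bar D-\frac{2L(C-1)}R\le\operatorname{diam}\Theta^*\le\bar D.$$

*(b) Fix $L\ge3$, a rational $\beta>0$ and $0<\epsilon<1/2$, and put $\alpha=\min\{1,\beta/5\}$. Among regular problems with $L$ subpopulations and $LC/R\le\beta$, it is NP-hard to distinguish*
$$\operatorname{diam}\Theta^*\ge(1-\epsilon)\alpha\qquad\text{from}\qquad\operatorname{diam}\Theta^*\le\epsilon\alpha .$$

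*Proof.* See Appendix C. □

Thus, when $LC/R\le\beta$, the diameter can be enclosed in polynomial time in an interval of length $\min\{1,2\beta\}$. For fixed $L\ge3$, no fixed length below $\min\{1,\beta/5\}$ can be guaranteed unless P = NP.

With $L=3$ and $\beta=5$, the alternatives are $1-\epsilon$ and $\epsilon$. The hard instances can then be chosen to have Euclidean diameter, the quantity examined in [1], at least $\sqrt R$ or at most $\sqrt{2\epsilon R}$, respectively. No randomized polynomial-time diagnostic separates these cases either, unless NP ⊆ BPP.

## 4 Conclusions

Loper's assumption reduces the uncertainty about a link to a polytope. From three subpopulations on, nothing more can be said in general about the affine type of that polytope. Its size is easy to approximate when the first technique has many more than $LC$ outcomes. When $R$ and $LC$ are comparable, even a crude approximation can be NP-hard.

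These are worst-case statements about growing numbers of outcomes. They do not show that the particular polytope studied in [1] is large. Also, Theorem 2(a) concerns exact realization. We do not know whether two subpopulations can approximate every convex body, or whether Theorem 3(b) holds for $L=2$.

## A Proof of Theorem 1

We first describe the grid explicitly. It has an integer parameter $T\ge1$. Theorem 1 uses $T=1$, and Appendix C uses large $T$.

- **Signals.** Let $N=8d$ and $c=(1,-3,3,-1)$. For $z\in\mathbb R^d$, put
$$\mu(z)=(z_1c,\dots,z_dc,\ z_1c,\dots,z_dc)\in\mathbb R^N,$$
and let $W$ be the image of $\mu$. We regard vectors in $\mathbb R^N$ as functions of $j=1,\dots,N$. Since $c$ takes third differences, $W^\perp$ contains $1$, $j$ and $j^2$.

- **Thicknesses.** Let $M=7d+n+T+3$. Choose strictly positive vectors $H_2,\dots,H_{M-1}\in W^\perp$ in the following order.
  - The first $7d$ form a basis of $W^\perp$. To obtain them, extend the constant vector $1$ to a basis and add large multiples of $1$ to the other members.
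  - The next $n$ are *inequality layers*. With $e=(1,0,0,0)$ and a number $\Lambda>0$ exceeding every $|a_{rk}|$, the $r$th is
  $$\Lambda\cdot1+(a_{r1}e,\dots,a_{rd}e,\ -a_{r1}e,\dots,-a_{rd}e).$$
  - The last $T+1$ are *display layers*, all equal to $1$.

- **Levels.** Put $g_1=0$ and $g_i=g_{i-1}+H_i$ for $2\le i<M$. Let $G=\sum_{i=1}^{M-1}g_i$ and $B=2\max_jG(j)+1$. Put
$$g_0(j)=-Bj^2,\qquad g_M(j)=Bj^2-G(j),$$
and $H_1=g_1-g_0$, $H_M=g_M-g_{M-1}$. All $H_i$ are then strictly positive, and all $g_i$ and $H_i$ lie in $W^\perp$.

- **Points.** The outcomes $x$ are the pairs $(i,j)$ with $0\le i\le M$ and $1\le j\le N$. We identify $(i,j)$ with the point $(t,s)=(j,g_i(j))$ of the plane. The $NT$ points on levels between two display layers are *display points*.

- **Cells.** For $1\le i\le M$ and $1\le j<N$, there is an outcome $y=[i,j]$ with corners $(i-1,j)$, $(i-1,j+1)$, $(i,j)$, $(i,j+1)$. There are two more outcomes, the *caps*. The bottom cap has all points of level $0$ as corners, and the top cap has all points of level $M$. We write $x\sim y$ when $x$ is a corner of $y$.

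Thus $R=N(M+1)=8d(7d+n+T+4)$ and $C=(N-1)M+2\le R$.

Call a table $\delta(x,y)$ *balanced* if its rows sum to zero and $\sum_x\delta(x,y)f(x)=0$ for every $y$ and every affine function $f$ on the plane.

For $z\in\mathbb R^d$ we define a table $\delta^z$, linear in $z$ and supported on the pairs $x\sim y$. Let

$$\tau_{ij}=\sum_{j'\le j}H_i(j')\mu_{j'}(z).\tag{1}$$

The entries in column $[i,j]$ are

$$\begin{array}{ll}+\tau_{ij}/H_i(j)\ \text{ at }(i,j),&\quad-\tau_{ij}/H_i(j+1)\ \text{ at }(i,j+1),\\[2pt]-\tau_{ij}/H_i(j)\ \text{ at }(i-1,j),&\quad+\tau_{ij}/H_i(j+1)\ \text{ at }(i-1,j+1).\end{array}\tag{2}$$

The bottom cap has $\mu_j(z)$ at $(0,j)$, and the top cap has $-\mu_j(z)$ at $(M,j)$. Lemma 2 below shows that these are exactly the balanced tables supported on $x\sim y$.

*Proof of Theorem 1.* We choose a table $\pi^0$, supported on $x\sim y$, so that $\pi^z=\pi^0+\delta^z$ is nonnegative exactly when $z\in P$. Let $\Gamma$ be the sum of the absolute values of all coefficients of all the linear forms $z\mapsto\delta^z(x,y)$, plus $\sum_r|b_r|/\Lambda$. There are three kinds of pairs $x\sim y$.

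- *Pairs at display points.* In a display layer, the sums (1) along a block belonging to $z_k$ are $z_k,-2z_k,z_k,0$. At a display point $(i,j)$ in this block, the entries of $\delta^z$ are $\pm\tau_{i,j-1}$ and $\pm\tau_{ij}$. Each has the form $\lambda z_k$ with $\lambda\in\{0,\pm1,\pm2\}$, and we give it $\pi^0=\max\{-\lambda,0\}$. Up to order and zeros, the row of $\pi^z$ is then
$$(z_k,\,1-z_k)\qquad\text{or}\qquad(z_k,\,1-z_k,\,2z_k,\,2-2z_k).\tag{3}$$
The first form occurs at the two outer points of the block, and the second at the two inner points. So each $z_k$ has $4T$ rows of each form. All these rows are nonnegative exactly when $z\in[0,1]^d$.

- *One pair for each inequality.* If layer $i$ is the $r$th inequality layer, then $\tau_{i,4d}=a_r\cdot z$ and $H_i(4d)=\Lambda$. For $x=(i-1,4d)$ and $y=[i,4d]$, put $\pi^0(x,y)=b_r/\Lambda$. Then $\pi^z(x,y)=(b_r-a_r\cdot z)/\Lambda$. This $x$ is not a display point.

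- *Ordinary pairs.* On every other pair $x\sim y$, put $\pi^0=\Gamma+\Gamma/\epsilon$. These entries of $\pi^z$ are positive throughout $[0,1]^d$.

Hence $\pi^z\ge0$ if and only if $z\in P$.

The row sums $m_x=\sum_y\pi^z(x,y)$ do not depend on $z$. At display points they equal 1 or 3. Every other point belongs to at least one ordinary pair and at most one inequality pair, so it has $m_x\ge\Gamma/\epsilon$.

The functions $\phi_1=1$, $\phi_2=t$ and $\phi_3=s+BN^2+2$ are positive at all our points, and they form a basis of the affine functions. Fix $z^*\in P$ and define

$$p^*(x|\ell)=\frac{m_x\phi_\ell(x)}{\sum_{x'}m_{x'}\phi_\ell(x')},\qquad F(z)(y|x)=\frac{\pi^z(x,y)}{m_x},\qquad q^*=F(z^*).$$

The rows of $p^*$ are independent because the points are not collinear.

For any matrix $q$, write $\pi(x,y)=m_xq(y|x)$. By the definition of $p^*$, we have $q\in\Theta^*$ exactly when $\pi\ge0$ and $\pi-\pi^{z^*}$ is balanced. So $F(P)\subseteq\Theta^*$.

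Conversely, let $q\in\Theta^*$, and take the affine functions $f_y$ of Lemma 1. Balance gives

$$\sum_{x,y}\pi(x,y)f_y(x)=\sum_{x,y}\pi^{z^*}(x,y)f_y(x)=\sum_xm_x\max_yf_y(x).$$

Since $\pi$ is nonnegative with row sums $m_x$, it must be supported on the maximizing pairs, which are the pairs $x\sim y$. By Lemma 2, $\pi=\pi^z$ for some $z$, and nonnegativity gives $z\in P$. Thus $F(P)=\Theta^*$.

By (3), each $z_k$ is an entry of $F(z)$, so $F$ is injective. The display rows contribute exactly

$$4T\Big(2+\frac{10}9\Big)|z-z'|^2=T\sigma^2|z-z'|^2$$

to $|F(z)-F(z')|^2$. On all other rows together, the absolute values of the entries of $F(z)-F(z')$ sum to at most $\Gamma|z-z'|_\infty/(\Gamma/\epsilon)\le\epsilon|z-z'|$. Taking $T=1$ gives the distance bounds.

For rational data, linear programming finds $z^*$. All other numbers have polynomial bit length and are given explicitly. □

**Lemma 1.** *There are affine functions $f_y$ such that, at each point $x$, the maximum of $f_y(x)$ over $y$ is attained exactly when $x\sim y$.*

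*Proof.* Put $\Phi_i=-\sum_{0\le i'<i}g_{i'}$ for $0\le i\le M+1$. Then $\Phi_0=\Phi_{M+1}=0$. For $1\le i\le M$, the function $\Phi_i$ equals $Bj^2$ minus a function with values in $[0,\max G]$. Its second differences are therefore at least $2B-2\max G>0$.

Let $\Phi_{ij}(t)$ be the affine function that agrees with $\Phi_i$ at $j$ and $j+1$. It lies strictly below $\Phi_i$ at every other integer in $[1,N]$. Define

$$f_{[i,j]}(t,s)=is+\Phi_{ij}(t),\qquad f_{\rm bottom}=0,\qquad f_{\rm top}=(M+1)s.$$

Fix $x=(i,j)$, and put $u_{i'}=i'g_i(j)+\Phi_{i'}(j)$ for $0\le i'\le M+1$. Then

$$u_{i'+1}-u_{i'}=g_i(j)-g_{i'}(j).$$

The levels increase strictly, so $u_{i'}$ is largest exactly at $i'\in\{i,i+1\}$. Finally, $f_{\rm bottom}(x)=u_0$ and $f_{\rm top}(x)=u_{M+1}$, while $f_{[i',j']}(x)\le u_{i'}$ with equality exactly when $j\in\{j',j'+1\}$. The maximizers are thus the cells with corner $x$. □

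**Lemma 2.** *The balanced tables supported on the pairs $x\sim y$ are exactly the tables $\delta^z$, $z\in\mathbb R^d$.*

*Proof.* Let $\delta$ be such a table, and consider its column $[i,j]$. Testing against $1$ and $t$ shows that the two left entries cancel and the two right entries cancel. Testing against $s$ then shows that the column has the form (2) for some number $\tau_{ij}$. Conversely, every column of that form annihilates the affine functions.

Set $\tau_{i0}=\tau_{iN}=0$. The cells of layer $i$ together place

$$\mu^i_j=\frac{\tau_{ij}-\tau_{i,j-1}}{H_i(j)}$$

at the point $(i,j)$, and $-\mu^i_j$ at $(i-1,j)$. So the row sums vanish exactly when all the $\mu^i$ equal one vector $\mu$, the bottom cap carries $\mu$, and the top cap carries $-\mu$.

In that case, telescoping gives $H_i\cdot\mu=0$ for every $i$. The $H_i$ span $W^\perp$, so $\mu=\mu(z)$ for some $z$. The $\tau_{ij}$ are then given by (1), and $\delta=\delta^z$.

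Conversely, for any $z$, formula (1) gives $\tau_{i0}=\tau_{iN}=0$ because $H_i\in W^\perp$. So the rows of $\delta^z$ sum to zero. Its cap columns annihilate the affine functions because $1,j,g_0,g_M\in W^\perp$. □

**Remark (padding).** We may add any number of outcomes $x$ at the position $(t,s)=(1,g_0(1)-1)$, each with mass 1 assigned to the bottom cap. The $\phi_\ell$ are positive there. At that position the sequence $i's+\Phi_{i'}(1)$ is strictly decreasing, so the bottom cap is the unique maximizer of $f_y$. The proof above then shows that the new rows are constant on $\Theta^*$, and that the old rows still range over $F(P)$.

**Lemma 3.** *Fix a problem and $\gamma>0$. For sufficiently small $\eta>0$, replacing each entry of $q^*$ by $(1-\eta)q^*(y|x)+\eta/C$ moves $\Theta^*$ by at most $\gamma$ in the Hausdorff distance for $|\cdot|_\infty$. For rational data, a suitable $\eta$ can be found in polynomial time.*

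*Proof.* We use [12, Theorem 10.5] with zero objective. It says that if $A$ has $m$ columns, and the inverses of its nonsingular submatrices have entries at most $\theta$ in absolute value, then two nonempty polyhedra $\{Aq\le b\}$ and $\{Aq\le b'\}$ are within distance $m\theta|b-b'|_\infty$ in this sense.

Our two polytopes have the same $A$, and $|b-b'|_\infty\le\eta$. For rational $A$, Cramer's rule and Hadamard's inequality give a value of $\theta$ of polynomial bit length. □

*Proof of the corollary.* (a) Approximate $K$ by a polytope $P\subseteq[0,1]^d$, and apply Theorem 1 with a small $\epsilon$. The display rows trace out a congruent copy of $\sigma P$, and the other rows vary arbitrarily little. Now apply Lemma 3.

(b) Rescale the polytope into a unit cube and take $T=1$. The cells are convex polygons with disjoint interiors. A cell outside the two display layers has at least three noncollinear corners in ordinary pairs, so its center of mass under $\pi^{z^*}$ lies in its interior.

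A cell in a display layer has positive mass at both ends of its edge opposite the display level. Its center of mass therefore lies in its interior or on that open edge. These open edges are pairwise disjoint, so all the centers of mass are distinct.

Give each center the total mass of its cell, give each point $x$ the mass $m_x$, and normalize. The martingale couplings of these two distributions are exactly the normalized tables $m_xq(y|x)$ with $q\in\Theta^*$. □

## B Proof of Theorem 2

*Proof of (a).* Let $V$ be the direction space of $\Theta^*$. We show that every varying entry lies in the support of an element of $V$ with at most six nonzero entries. This suffices. A basis for the span of these sparse elements can be chosen from among them. It has at most $d$ members, and their supports cover all varying entries. Moreover, every facet is the zero set of a varying entry.

Put $m_x=\sum_\ell p^*(x|\ell)$. A row with $m_x=0$ ranges freely over a simplex, where two nonzero entries suffice, so we discard such rows. For the others, put $t_x=p^*(x|1)/m_x$ and use the coordinates $\pi(x,y)=m_xq(y|x)$. The equality constraints fix the row sums and, for each $y$, the quantities $\sum_x\pi(x,y)$ and $\sum_x\pi(x,y)t_x$.

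Take a feasible $\pi$ of maximal support, and let $S_y$ be the support of its column $y$. Then $V$ consists of the tables with these or smaller supports whose rows sum to zero and whose columns annihilate $1$ and $t$. Discard empty columns, and let $J_y$ be the smallest interval containing $\{t_x:x\in S_y\}$. We first derive a finite form of the interval decomposition in [5].

Suppose that $x\in S_y$ and $t_x\in J_{y'}$, with $y'\ne y$. Write $t_x=\sum_{x'\in S_{y'}}\lambda_{x'}t_{x'}$ as a convex combination. Move a small mass $\eta$ in row $x$ from $y$ to $y'$, and mass $\eta\lambda_{x'}$ in each row $x'$ from $y'$ to $y$. The result is feasible, so maximality of the support gives two facts.

- We have $x\in S_{y'}$. Since every row belongs to some support, $S_{y'}=\{x:t_x\in J_{y'}\}$ for every $y'$.
- If $t_x$ is interior to $J_{y'}$, we can take every $\lambda_{x'}$ positive, and then $J_{y'}\subseteq J_y$.

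By the second fact, no endpoint of one interval is interior to another. Consequently, an interval $J_{y'}$ that meets the interior of $J_y$ equals $J_y$.

Now let $\delta\in V$ with $\delta(x,y)\ne0$. Some other column $y'$ has $\delta(x,y')\ne0$. If another row $x'$ has $t_{x'}=t_x$, then $x$ and $x'$ both lie in $S_y\cap S_{y'}$. Alternating signs on these four entries give the required element of $V$.

Suppose instead that no other row has position $t_x$. Then $S_y$ contains at least three distinct positions, since otherwise the two column constraints would force $\delta(x,y)=0$.

If another column $y''$ has $J_{y''}=J_y$, choose three rows in $S_y$ with distinct positions, including $x$. Their affine dependence has three nonzero coefficients. Placing it in column $y$, and its negative in column $y''$, gives the required element.

Finally, suppose that no other column has the interval $J_y$. Consider

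$$\psi(u)=\sum_{x'}\delta(x',y)\,(t_{x'}-u)_+ .$$

If $u$ is not interior to $J_y$, then $(t-u)_+$ is affine on $J_y$, so $\psi(u)=0$. If $u$ is interior to $J_y$, then $(t-u)_+$ is affine on every other interval. The corresponding sums for all other columns vanish, and since the rows of $\delta$ sum to zero, again $\psi(u)=0$. But the slope of $\psi$ jumps by $\delta(x,y)\ne0$ at $u=t_x$. So this case cannot occur. □

*Proof of (b).* Choose $n$ distinct unit vectors in $\mathbb R^d$ whose convex hull contains the origin in its interior. Perturb them slightly to vectors $a_r$ whose $nd$ coordinates are algebraically independent over $\mathbb Q$. Then $P=\{z:a_r\cdot z\le1\ \forall r\}$ is a $d$-dimensional polytope with $n$ facets.

Suppose that $P$ is affinely isomorphic to $\Theta^*$. The vertices of $\Theta^*$ have coordinates in the field generated by the $L(R+C)$ entries of $p^*$ and $h^*$. So do their barycentric coordinates with respect to $d+1$ affinely independent vertices.

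Adjoin the $d(d+1)$ coordinates of the images of those $d+1$ vertices in $P$. The resulting field contains the coordinates of all vertices of $P$, and hence of all the $a_r$. Comparing transcendence degrees gives $nd\le L(R+C)+d(d+1)$. □

## C Proof of Theorem 3

*Proof of (a).* For each $x$, introduce a probability distribution $r(y,y'|x)$ on pairs. Require that the links $q,q'$ given by its two marginals lie in $\Theta^*$. Let $\bar D$ be the maximum of

$$\frac1R\sum_x\sum_{y\ne y'}r(y,y'|x).$$

Under any coupling, the probability that $y\ne y'$ is at least the total variation distance between the marginals. Hence $\operatorname{diam}\Theta^*\le\bar D$.

For the other bound we count the nonzero variables of a basic solution, as in [13]. The equality constraints have rank at most $R+2L(C-1)$, so some optimal $r$ has at most that many nonzero entries. Each $x$ uses at least one. Therefore $r(\cdot,\cdot|x)$ is a point mass for all but at most $2L(C-1)$ values of $x$. For a point mass, the probability that $y\ne y'$ equals the total variation distance. Each remaining row loses at most $1/R$. □

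*Proof of (b).* We use the hardness of Label Cover, which follows from the PCP theorem and [14] (see [15] for regular degrees).

> For every $\gamma>0$ there are finite alphabets $\Sigma_U,\Sigma_V$ for which the following is NP-hard. The input is a bipartite graph $(U,V,E)$ in which all vertices of $V$ have the same positive degree, with a map $\rho_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling satisfies $e=(u,v)$ if $\rho_e$ sends the label of $u$ to the label of $v$. One must distinguish *yes* instances, where some labeling satisfies every edge, from *no* instances, where every labeling satisfies at most a fraction $\gamma$ of the edges.

Fix a small rational $\gamma>0$.

**Step 1: a polytope in the cube.** We adapt the passage from two-prover games to quadratic programs in [16]. For each sign $\pm$, take variables $\lambda_u^\pm(a)$ and $\nu_v^\pm(b)$ in $[0,1]$, subject to

$$\nu_v^\pm(b)=\sum_{a:\rho_e(a)=b}\lambda_u^\pm(a)\quad\text{for each }e=(u,v),\qquad\sum_b\big(\nu_v^+(b)+\nu_v^-(b)\big)\le1 .$$

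For each $v\in V$ and $\chi\in\{-1,1\}^{\Sigma_V}$, add a *visible* coordinate equal to $(1+w_{v,\chi})/2$, where

$$w_{v,\chi}=\sum_b\chi(b)\big(\nu_v^+(b)-\nu_v^-(b)\big)\in[-1,1].$$

Repeat all visible coordinates equally often, until they form at least a fraction $1-\gamma$ of all coordinates. This defines a nonempty polytope $P\subseteq[0,1]^d$ of polynomial size. Put

$$\omega=\max_{z,z'\in P}\frac{|z-z'|_1}d .$$

In a yes instance, let the $+$ variables be the indicators of a satisfying labeling, and let the $-$ variables vanish. Every $w_{v,\chi}$ is then $\pm1$. Exchanging the two sets of variables changes every visible coordinate by 1. So $\omega\ge1-\gamma$.

In a no instance, take any point of $P$ and fix a sign. For each edge $(u,v)$, the vectors $\lambda^\pm_u$ and $\nu^\pm_v$ have total mass at most 1. Add mass to make them probability vectors, and draw labels independently from them. The edge $(u,v)$ is satisfied with probability at least $|\nu_v^\pm|^2$. Since the degrees in $V$ are equal, the average of $|\nu_v^\pm|^2$ over $v$ is at most $\gamma$.

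The average of $w_{v,\chi}^2$ over $\chi$ is $|\nu_v^+-\nu_v^-|^2$. This is at most $|\nu_v^+|^2+|\nu_v^-|^2$, because both vectors are nonnegative. So the average of $|w_{v,\chi}|$ is at most $\sqrt{2\gamma}$ at every point of $P$, and $\omega\le\gamma+\sqrt{2\gamma}$.

**Step 2: three subpopulations.** Write $P$ with $n$ inequalities, and apply Appendix A with $T=\lceil(7d+n+4)/\gamma\rceil$. Let $R_0$ be the number of rows and $D_0$ the diameter of the resulting link polytope. Then $C\le R_0$ and $R_0\ge3/\gamma$.

Display rows make up at least a fraction $1-\gamma$ of all rows, and they are divided equally among the coordinates. By (3), a display row of $F(z)$ belonging to $z_k$ is at total variation distance exactly $|z_k-z'_k|$ from the same row of $F(z')$. Hence

$$(1-\gamma)\omega\le D_0\le\omega+\gamma .$$

**Step 3: the prescribed $L$ and $\beta$.** Let $s=\lfloor L/3\rfloor$, so that $L\le5s$. Take $s$ copies of the problem, with disjoint sets of rows, disjoint triples of subpopulations, and the same $C$ columns. The link polytope is the product of the $s$ copies.

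Now increase the number of rows to $R=\lceil sR_0/\alpha\rceil+2$. Concentrate each of the $L-3s\le2$ remaining subpopulations on its own new row. That row of the link is then fixed by $h^*$. Add the other new rows to the first copy, using the padding remark in Appendix A.

The rows of $p^*$ remain independent, and

$$\frac{LC}R\le5\alpha\le\beta,\qquad\operatorname{diam}\Theta^*=\frac{sR_0}R\,D_0,\qquad(1-\gamma)\alpha\le\frac{sR_0}R\le\alpha .$$

**Step 4: regularity.** Apply Lemma 3 with tolerance $\gamma\alpha/C$. This makes $q^*$ strictly positive and changes the diameter by at most $\gamma\alpha$. The resulting regular problem has

$$\operatorname{diam}\Theta^*\ge\big((1-\gamma)^3-\gamma\big)\alpha\quad\text{in a yes instance},$$

$$\operatorname{diam}\Theta^*\le\big(3\gamma+\sqrt{2\gamma}\big)\alpha\quad\text{in a no instance}.$$

Every step takes polynomial time. Choosing $\gamma$ small in terms of $\epsilon$ proves (b). □

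It remains to check the Euclidean statement in Section 3, where $L=3$ and $\alpha=1$. In a no instance, $|q-q'|^2\le|q-q'|_1\le2\epsilon R$ for all $q,q'\in\Theta^*$.

In a yes instance, consider the two links obtained from the two points of $P$ in Step 1. Before Step 4, at least $(1-\gamma)^3R$ rows each contribute at least $10/9$ to their squared distance, by (3). Step 4 reduces the Euclidean diameter by at most $2\gamma\sqrt R$. For small $\gamma$, it therefore remains at least $\sqrt R$.
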